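# The multivariate empirical process standardized at its maximizing point: chi tails and Kendall's tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferger (2022) divides the maximum of the empirical process by the standard deviation at the maximizing point and obtains the Maxwell law in the limit. We ask what becomes of this law for observations in $\mathbb R^d$. The limit now depends on the copula, but to first order its upper tail depends on a single number $\kappa$. The limiting density is $(2^d\kappa+o(1))z^{2d}\varphi(z)$ as $z\to\infty$, where $d!\,\kappa$ is the probability that the $d$ coordinatewise maxima of $d$ observations belong to $d$ different observations. For $d=2$ the constant $2^d\kappa$ is one minus Kendall's tau. No smoothness is assumed, and the remainder is uniform over all continuous distribution functions. We also treat the two-sided statistic and the location of the maximum, and obtain asymptotic critical values that require no resampling.

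## 1. Introduction

Let $X_j=(X_{j1},\dots,X_{jd})$, $j\ge1$, be independent random vectors with a common continuous distribution function $F$, and let $F_n$ be the empirical distribution function of the first $n$ of them. The classical statistics for testing $H_0:F=F_0$ are
$$M_n=\sup_x\{F_n(x)-F_0(x)\},\qquad K_n=\sup_x|F_n(x)-F_0(x)|.$$
Let $\tau_n$ and $\sigma_n$ be measurably chosen points of $[-\infty,\infty]^d$ at which these suprema are attained or approached. For $d=1$, Ferger (2022) introduces
$$W_n^*=\frac{M_n}{\sqrt{F_0(\tau_n)(1-F_0(\tau_n))}},\qquad V_n^*=\frac{K_n}{\sqrt{F_0(\sigma_n)(1-F_0(\sigma_n))}}.$$
Building on Ferger (2018), he shows that under $H_0$ the limit of $\sqrt nW_n^*$ has the Maxwell density $2z^2\varphi(z)$, where $\varphi$ is the standard normal density.

Both statistics make sense in every dimension. We shall see that $\sqrt nW_n^*$ and $\sqrt nV_n^*$ have limits $Z^+$ and $Z$ under $H_0$. Statistics of Kolmogorov–Smirnov type are not distribution-free for $d\ge2$ (Simpson, 1951), so one cannot expect a single limit law. How much must one know about $F$ to calibrate Ferger's test? For the limit $M^+$ of $\sqrt nM_n$, even the order of the tail depends on fine features of $F$.

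**Example 1.** Let $U$ be uniform on $[0,1]$ and $X_1=(U,T(U))$, where $T$ reflects the interval $[c,c+0.4]$ and fixes all other points. Kendall's tau equals $0.68$ for every $c\in[0,0.6]$.

If $c=0$, the events $\{X_1\le x\}$ of probability greater than $0.4$ form the single chain $\{U\le t\}$. The other events have variance at most $0.24$, so $\mathbb P(M^+>y)\sim e^{-2y^2}$ by Borell's inequality.

If $c=0.3$, every $a\in(0.3,0.5)$ gives a chain $\{U\le0.3\}\cup\{a\le U\le t\}$, $a\le t\le0.7$, that passes through probability $1/2$. Each chain contributes $(1+o(1))e^{-2y^2}$, and simultaneous exceedances on two chains are negligible, again by Borell's inequality. Hence $e^{2y^2}\mathbb P(M^+>y)\to\infty$.

Standardization at the maximizing point removes this difference. In both cases $\mathbb P(Z^+>z)\sim0.32\,z^3\varphi(z)$.

The last claim is an instance of our main result. Put
$$\mathcal D=\{X_{ii}>X_{ji}\text{ for all }1\le i,j\le d,\ j\ne i\},\qquad\kappa=\kappa(F)=\mathbb P(\mathcal D).$$
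On $\mathcal D$, the $i$-th observation is the largest in the $i$-th coordinate for every $i$. Theorem 2.3 gives
$$\lim_{z\to\infty}\ \sup_F\left|\frac{\mathbb P(Z^+>z)}{z^{2d-1}\varphi(z)}-2^d\kappa(F)\right|=0,\tag{1}$$
where $F$ runs through **all** continuous distribution functions on $\mathbb R^d$. For $d=1$ we have $\kappa=1$, and (1) is the Maxwell tail. For $d=2$, $2\kappa$ is the probability that a pair is discordant. With $\tau_K$ denoting Kendall's tau, (1) then reads
$$\mathbb P(Z^+>z)=\big(1-\tau_K(F)+o(1)\big)\,z^3\varphi(z).$$

Earlier work concerns the unstandardized limit $M^+$. After Kiefer (1961) had found the exponential rate, Adler and Brown (1986) proved the bound $Cy^{2d-2}e^{-2y^2}$, which has the right order for nondegenerate $F$. Hogan and Siegmund (1986) found the constant for the uniform law on the square. Exact asymptotics for other $F$ are in Piterbarg (1996) and Bai and Kalaj (2018). They need regularity of $F$, and their constants are determined by the behaviour of $F$ at the level set $\{F=1/2\}$. We know of no earlier result on $Z^+$ or $Z$ for $d\ge2$.

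We take two ideas from this literature. Near a high maximum the limit field resembles a sum of $d$ independent Brownian motions (Hogan and Siegmund, 1986; Aldous, 1989). Such maxima can be counted by an exponential change of measure (Siegmund and Yakir, 2000; Dieker and Yakir, 2014).

Two further steps are needed for (1). First, every level of $F$ contributes to the tail of $Z^+$. This allows us to average over the location, and averaging replaces smoothness. Second, the standardized field is unbounded where $F$ is near $0$ or $1$, so a tail bound for its supremum cannot dispose of these regions. We use instead that the standardization takes place at a *global* maximum of the unstandardized field. This is the content of Lemma A.6.

Section 2 derives the limit laws and their tails. Section 3 turns them into critical values, also for the two-sample problem. The appendix contains the auxiliary lemmas.

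## 2. Asymptotic null-distributions

Assume $F=F_0$. After applying the marginal distribution functions, we may assume that the law $\mu$ of $X_1$ has uniform marginals on $[0,1]^d$. This changes neither the statistics nor $\kappa$.

We write $A_x=[0,x_1]\times\dots\times[0,x_d]$, order points coordinatewise, and use the maximum norm $\|\cdot\|$. Positive constants $c,C$ depend only on $d$ and on their subscripts. **All terms $o(1)$ are uniform in $F$.** We use Dudley's entropy bound, Borell's inequality and Slepian's inequality as in Adler and Taylor (2007, Theorems 1.3.3, 2.1.1 and 2.2.1).

Let $\xi$ be Gaussian white noise with variance measure $\mu$. Put
$$B(A)=\xi(A)-\mu(A)\xi([0,1]^d),\quad B(x)=B(A_x),\quad s(x)=\sqrt{F(x)(1-F(x))},\quad Q(x)=\frac{B(x)}{s(x)}.$$
Let $M^\pm=\max(\pm B)$, and let $\tau$ and $\sigma$ be the lexicographically smallest maximizing points of $B$ and $|B|$. Define
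$$Z^+=Q(\tau),\qquad Z=|Q(\sigma)|.$$
The process $B(\cdot,1,\dots,1)$ is a standard Brownian bridge, so
$$\mathbb P(M^+\le\sqrt u)\le1-e^{-2u}\le2u.\tag{2}$$
In particular, $s(\tau)$ and $s(\sigma)$ are almost surely positive. If $0<F(a)<1$, the regression coefficient of $B(x)$ on $B(a)$ is
$$\beta_a(x)=1-\frac{\mu(A_a\setminus A_x)}{F(a)}-\frac{\mu(A_x\setminus A_a)}{1-F(a)}\in[-1,1].\tag{3}$$

To keep track of the location, fix a continuous $f:[0,1]\to[0,1]$ and put
$$\kappa_f=\mathbb E[f(F(X_{11},\dots,X_{dd}));\mathcal D].$$
The choice $f=1$ gives $\kappa_f=\kappa$.

**Theorem 2.1.** *The statistics $\sqrt nW_n^*$ and $\sqrt nV_n^*$ converge in distribution to $Z^+$ and $Z$. There are nondecreasing functions $g_f^+,g:\mathbb R\to[0,\infty)$ such that*
$$\mathbb E[f(F(\tau));Z^+\in dz]=g^+_f(z)\varphi(z)\,dz,\qquad\mathbb P(Z\in dz)=g(z)\varphi(z)\,dz.$$

*Proof.* A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizing point (Kim and Pollard, 1990, Lemma 2.6). Apply this to the index sets $\{B(x)\}$ and $\{\pm B(x)\}$, viewed as subsets of $L^2(\mathbb P)$. Continuity follows from the entropy estimate in Lemma A.1. We conclude that almost surely $F$ is constant on the maximizing points of $B$, and $s$ is constant on those of $|B|$.

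If functions converge uniformly to a continuous function, every limit of their supremizing points maximizes the limit function. Since $\sqrt n(F_n-F)$ converges weakly to $B$ in the uniform norm (Dudley, 1966), the continuous mapping theorem gives the first assertion.

For the second we adapt an argument used by Ylvisaker (1968) for processes of constant variance. Restrict $B$ to a finite set of points on which $s>0$ and the variables $B(x)$ are distinct. Write $B(x)=\beta_a(x)B(a)+B'(x)$, where $B'$ is independent of $B(a)$. Given $Q(a)=z$, the point $a$ is the maximizer with probability
$$\mathbb P\big(B'(x)\le(1-\beta_a(x))s(a)z\text{ for all }x\big).$$
By (3), this is nondecreasing in $z$. Summing over $a$ with weights $f(F(a))$ proves the assertion for the finite set. The resulting function is at most $1/\int_z^\infty\varphi$ at $z$.

Now let the finite sets exhaust a dense set. The corresponding pairs $(F(\tau),Z^+)$ converge almost surely. Helly's selection theorem and dominated convergence on compact intervals give $g_f^+$. The same argument applied to $\{\pm B(x)\}$ gives $g$, because $|\beta_a|\le1$. ∎

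This monotonicity reduces the study of the densities to that of exponential moments.

**Theorem 2.2.** *As $\theta\to\infty$, uniformly in $F$,*
$$\mathbb E\big[f(F(\tau))e^{\theta Z^+-\theta^2/2}\big]=(2^d\kappa_f+o(1))\theta^{2d},\qquad\mathbb Ee^{\theta Z-\theta^2/2}=(2^{d+1}\kappa+o(1))\theta^{2d}.$$

*Proof.* For an event $\mathcal E$ put $\Lambda(\mathcal E)=\mathbb E[e^{\theta Z^+-\theta^2/2};\mathcal E]$, and let $\Omega$ be the sure event. It suffices to prove
$$\Lambda(\Omega)\le(2^d\kappa+o(1))\theta^{2d},\tag{4}$$
$$\mathbb E\big[f(F(\tau))e^{\theta Z^+-\theta^2/2};M^+>M^-\big]\ge(2^d\kappa_f-o(1))\theta^{2d}.\tag{5}$$
Indeed, (4) and (5) applied to both $f$ and $1-f$ give the first assertion. The second follows because, by symmetry, $\mathbb Ee^{\theta Z-\theta^2/2}$ lies between $2\Lambda(M^+>M^-)$ and $2\Lambda(\Omega)$.

*Step 1: change of measure and averaging.* For $0<F(a)<1$, let $\mathbb P_a$ have density $e^{\theta Q(a)-\theta^2/2}$ with respect to $\mathbb P$. Then
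$$\Lambda(\mathcal E)=\mathbb E_a[e^{\theta(Q(\tau)-Q(a))};\mathcal E],\qquad B(x)=B^0(x)+\theta s(a)\beta_a(x).\tag{6}$$
Here $B^0$ is built from the centred noise $\xi^0=\xi-\mathbb E_a\xi$, which is white noise under $\mathbb P_a$.

Let $G_a$ be the set of $y$ with $|y_i-a_i|\le\theta^{-3/2}$ for at least two indices $i$. Call $a\in[0,1]^d$ *regular* if $\mu(G_a)\le\theta^{-5/2}$. Fubini's theorem gives $\int\mu(G_a)\,da\le C\theta^{-3}$. So the points that are not regular have Lebesgue measure $o(1)$.

For $h>0$ and the unit vectors $e_i$, put
$$\Gamma_a=(a+[0,h]^d)\cap[0,1]^d,\qquad\ell_i(a)=F(a+he_i)-F(a),\qquad\nu_h(a)=h^{-d}\prod_i\ell_i(a).$$
Note that $0\le\ell_i\le h$. By independence, $\prod_i\ell_i(a)$ is the probability that $a_i<X_{ii}\le a_i+h$ for all $i$ and $X_{ji}\le a_i$ for all $j\ne i$.

For given observations, consider the points $a\in[0,1]^d$ that satisfy these inequalities. There are none off $\mathcal D$. On $\mathcal D$ they lie in the cube of side $h$ with upper corner $(X_{11},\dots,X_{dd})$. They fill this cube unless some $X_{ii}$ is within $h$ of $0$ or of some $X_{ji}$, $j\ne i$, which has probability at most $Ch$. Since $|F(x)-F(y)|\le d\|x-y\|$, it follows that
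$$\int_{[0,1]^d}f(F(a))\nu_h(a)\,da=\kappa_f+o(1)\qquad(h\to0).\tag{7}$$

For a compact set $\Gamma$, let $\tau_\Gamma$ be the lexicographically smallest maximizing point of $B$ on $\Gamma$. It equals $\tau$ whenever $\tau\in\Gamma$.

*Step 2: the upper bound.* Fix a small $\varepsilon>0$ and $T\ge1$. Take $h=T\theta^{-2}$ and $\mathcal E=\{\varepsilon\le F(\tau)\le1-\varepsilon\}$. Then
$$h^d\Lambda(\mathcal E)=\int_{[-h,1]^d}\Lambda(\mathcal E,\tau\in\Gamma_a)\,da.$$
By Lemma A.2 the integrand is at most $C_{\varepsilon,T}$. Up to an error $o(1)$, we may therefore restrict the integral to regular $a\in[0,1]^d$ with $\varepsilon/2\le F(a)\le1-\varepsilon$. Uniformly over these points,
$$\Lambda(\tau\in\Gamma_a)\le\mathbb E_ae^{\theta(Q(\tau_{\Gamma_a})-Q(a))}\le\prod_i\big(2\theta^2\ell_i(a)+C_\varepsilon\sqrt T\big)+o(1).$$
To see this, take any sequence of triples $(F,\theta,a)$ and pass to a subsequence on which $F(a)$ and all $\theta^2\ell_i(a)\in[0,T]$ converge. Lemma A.3 identifies the limit in distribution, Lemma A.2 gives uniform integrability, and Lemma A.4 bounds the expectation of the limit.

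The product is at most $2^dT^d\nu_h(a)+C_\varepsilon T^{d-1/2}$. By (7), and by Lemma A.6 for the complement of $\mathcal E$,
$$\theta^{-2d}\Lambda(\Omega)\le2^d\kappa+C_\varepsilon T^{-1/2}+C\varepsilon^c+o(1).$$
Letting $\theta\to\infty$, then $T\to\infty$, then $\varepsilon\to0$ proves (4).

*Step 3: thick points.* From now on $h=\theta^{-2}$. Fix a small $\varepsilon>0$ and let $h<\varepsilon$. Let $\phi_i(t)$ be the value of $F$ at $a$ with the $i$-th coordinate replaced by $t$. Call $a$ *thick* if

- $a\in[0,1-\varepsilon]^d$ and $F(a)\ge\varepsilon$, and
- for each $i$, $\phi_i$ increases by at least $\varepsilon|I|$ over every interval $I$ with $[a_i,a_i+h]\subset I\subset[0,1]$.

We claim that
$$\int_{\{a\text{ not thick}\}}\nu_h(a)\,da\le C\varepsilon.\tag{8}$$
Fix all coordinates of $a$ but the $i$-th, and use $\nu_h\le\ell_i/h\le1$. The values of $a_i$ with $a_i>1-\varepsilon$ contribute at most $\varepsilon$. Those with $F(a)<\varepsilon$ contribute at most $\varepsilon+h$.

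Let $O$ be the union of the relatively open intervals $I\subset[0,1]$ over which $\phi_i$ increases by less than $\varepsilon|I|$. A compact subset of $O$ is covered by finitely many of them, with no point in more than two. Hence $\int_Od\phi_i\le2\varepsilon$. If the second condition fails for $i$, then $[a_i,a_i+h]\subset O$. By Fubini's theorem, these $a_i$ contribute at most $2\varepsilon$. This proves (8).

Let $a$ be thick. Then $|\phi_i(t)-\phi_i(a_i)|\ge\varepsilon|t-a_i|-h$ for all $t\in[0,1]$. With $D^\pm=\max_i(x_i-a_i)^\pm$, this gives
$$\mu(A_a\setminus A_x)\ge\varepsilon D^--h,\qquad\mu(A_x\setminus A_a)\ge\varepsilon D^+-h-dD^-.$$
Use the first inequality if $D^-\ge\varepsilon\|x-a\|/(2d)$, and the second otherwise. In both cases
$$\mu(A_a\triangle A_x)\ge\frac{\varepsilon^2}{2d}\|x-a\|-h.$$
Let $r\ge C_\varepsilon$ and consider the shell $rh\le\|x-a\|\le2rh$. By (3) and (6), the $\mathbb P_a$-mean of $B(x)-B(a)$ is at most $-c_\varepsilon r/\theta$ there. The sets $A_x\triangle A_a$ lie in a common set of mass at most $4drh$. Lemma A.1 and summation over dyadic shells give
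$$\mathbb P_a(\|\tau-a\|>Kh)\le C_\varepsilon e^{-c_\varepsilon K}.\tag{9}$$

Next, (3) can be written as
$$1+\beta_a(x)=\frac{\mu(A_a\cap A_x)}{F(a)}+\frac{\mu(A_a^c\cap A_x^c)}{1-F(a)}.$$
If $x\ge a$, the first term is $1$. If $x_i<a_i$ for some $i$, the second is at least $1-a_i\ge\varepsilon$. So $M^-\le(1-\varepsilon)\theta s(a)+\max|B^0|$, while $M^+\ge\theta s(a)-\max|B^0|$. By Lemma A.1,
$$\mathbb P_a(M^-\ge M^+)=o(1).\tag{10}$$

*Step 4: the lower bound.* Let $a$ be thick and regular. Fix $K\ge1$ and put $\Gamma=\{x\in[0,1]^d:\|x-a\|\le Kh\}$. In the coordinates of Lemma A.3, the conditions $0<t_i(x)<\theta^2\ell_i(a)$ for all $i$ imply $x\in\Gamma_a$. Passing to subsequences as in Step 2, we obtain from Lemmas A.3 and A.4 and the portmanteau theorem that, uniformly in $a$,
$$\mathbb E_a[e^{\theta(Q(\tau_\Gamma)-Q(a))};\tau_\Gamma\in\Gamma_a]\ge\prod_i2\theta^2\ell_i(a)-o(1)=2^d\nu_h(a)-o(1).$$
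By Lemma A.2 applied to $\Gamma_a$, the variable under this expectation has second moment at most $C_\varepsilon$, whatever $K$ is. Remove the events in (9) and (10) by the Cauchy–Schwarz inequality. Letting first $\theta$ and then $K$ tend to infinity, we get
$$\Lambda(\tau\in\Gamma_a,\ M^+>M^-)\ge2^d\nu_h(a)-o(1).$$
On $\{\tau\in\Gamma_a\}$ we have $f(F(\tau))=f(F(a))+o(1)$. Integrate over the thick regular points and use (7) and (8). The left side of (5) is then at least $(2^d\kappa_f-C\varepsilon-o(1))\theta^{2d}$. Since $\varepsilon$ is arbitrary, (5) follows. ∎

**Theorem 2.3.** *As $z\to\infty$, uniformly over all continuous distribution functions $F$ on $\mathbb R^d$,*
$$g^+_f(z)=(2^d\kappa_f+o(1))z^{2d},\qquad g(z)=(2^{d+1}\kappa+o(1))z^{2d}.$$
*In particular, (1) holds, and it holds for $Z$ with $2^{d+1}$ in place of $2^d$. If $\kappa(F)>0$, the law of $F(\tau)$ given $Z^+>z$ converges weakly to the law of $F(X_{11},\dots,X_{dd})$ given $\mathcal D$.*

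*Proof.* Let $\zeta$ be standard normal. By Theorem 2.1, the first expectation in Theorem 2.2 equals $H(\theta):=\mathbb Eg_f^+(\theta+\zeta)$. Monotonicity gives $g_f^+\le2H$, and hence $g_f^+(z)\le C(1+|z|)^{2d}$ for all $z$. It also gives
$$H(z-\sqrt z)-C\,\mathbb E[(1+z+\zeta)^{2d};\zeta>\sqrt z]\le g^+_f(z)\le\frac{H(z+\sqrt z)}{\mathbb P(\zeta>-\sqrt z)}.$$
Both bounds equal $(2^d\kappa_f+o(1))z^{2d}$. The proof for $g$ is the same. The remaining assertions follow by integration against $\varphi$ over $(z,\infty)$. ∎

## 3. Critical values

Theorem 2.3 suggests the approximate $p$-value
$$P(z,\kappa)=2^d\kappa\int_z^\infty t^{2d}\varphi(t)\,dt=2^{d-1}(2d-1)!!\;\kappa\;\mathbb P(\chi^2_{2d+1}>z^2).$$
For $d=1$ this is exactly the tail of Ferger's limit law. For $d=2$ it equals $\frac32(1-\tau_K)\mathbb P(\chi_5^2>z^2)$. Each coordinate adds two degrees of freedom, and the dependence between the coordinates only changes the factor in front.

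Since $\kappa$ is easy to estimate, the formula also applies when $F$ is unknown. Let $G_m$ be the empirical distribution function of a second, independent sample, and let $\hat H$ be that of the pooled sample. With a maximizing point $\hat\tau$ of $F_n-G_m$ and the convention $0/0=0$, put
$$T_{n,m}=\sqrt{\frac{nm}{n+m}}\;\frac{F_n(\hat\tau)-G_m(\hat\tau)}{\sqrt{\hat H(\hat\tau)(1-\hat H(\hat\tau))}}.$$
Let $\hat\kappa$ be the proportion of ordered $d$-tuples of distinct pooled observations for which $\mathcal D$ occurs. For $d=2$, $1-4\hat\kappa$ is Kendall's tau of the pooled sample.

**Corollary 3.1.** *Suppose that both samples have the continuous distribution function $F$. For every $\kappa_0>0$,*
$$\lim_{\alpha\to0}\ \sup_{F:\,\kappa(F)\ge\kappa_0}\Big|\frac1\alpha\lim_{n,m\to\infty}\mathbb P\big(P(T_{n,m},\hat\kappa)\le\alpha\big)-1\Big|=0.$$
*The same holds under $H_0$ for $\sqrt nW_n^*$, with $\hat\kappa$ computed from the single sample.*

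*Proof.* The two-sample empirical process converges weakly to $B$, and $\hat H\to F$ uniformly. So $T_{n,m}$ converges in distribution to $Z^+$, as in Theorem 2.1. The $U$-statistic $\hat\kappa$ is consistent, and $Z^+$ has a density. For small $\alpha$ the inner limit is therefore $\mathbb P(Z^+>z_\alpha)$, where $P(z_\alpha,\kappa)=\alpha$. Now apply (1). ∎

**Example 2.**

(a) The $d!$ relabellings of $\mathcal D$ are disjoint, so $\kappa\le1/d!$. Using $1/d!$ in place of $\kappa$ thus gives a calibration that is conservative as $\alpha\to0$, uniformly in $F$. For $d=2$ the bound on $\kappa$ is attained, and $\sup_F\mathbb P(Z^+>z)\sim2z^3\varphi(z)$.

(b) For independent coordinates, $\kappa=d^{-d}$. Given a large value of $Z^+$, the variable $F(\tau)$ is asymptotically a product of $d$ independent Beta$(d,1)$ variables.

(c) Suppose the supremum is taken over all axis-parallel boxes in $\mathbb R^k$. This is our statistic for the vectors $(X_j,-X_j)$ in dimension $d=2k$. Their law is singular, which Theorem 2.3 allows. For independent coordinates, $\kappa=(2k(2k-1))^{-k}$.

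These results let the sample size tend to infinity first and the level tend to zero afterwards. We have proved no rate for the remainder in (1), and we make no claim about its size at a particular level.

## Appendix

**Lemma A.1.** *If $\mu(E)\le u$, then $S(E):=\sup_x|\xi(A_x\cap E)|$ satisfies*
$$\mathbb P(S(E)>t\sqrt u)\le Ce^{-ct^2},\qquad t\ge0.$$
*The same holds with $B$ in place of $\xi$.*

*Proof.* Let $0<r\le1$. Cut each axis into at most $d/r^2+1$ intervals whose slabs meet $E$ in mass at most $r^2u/d$. This shows that the sets $A_x\cap E$ are covered by $(C/r)^{2d}$ balls of $L^2(\mu)$-radius $r\sqrt u$. Dudley's bound gives $\mathbb ES(E)\le C\sqrt u$, and Borell's inequality gives the tail. Passing to $B$ adds at most $\mu(E)|\xi([0,1]^d)|$. ∎

**Lemma A.2.** *Let $0<F(a)<1$, $K\ge1$ and $\theta^2\ge2K$. Suppose that the sets $A_x\triangle A_a$, $x\in\Gamma$, lie in a common set of mass at most $Ks(a)^2\theta^{-2}$. Then, for $q\ge1$ and $0<\gamma<1$,*
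$$\mathbb E_a\sup_{x\in\Gamma}e^{q\theta(Q(x)-Q(a))}\le C_{K,q},\qquad\Lambda(\tau\in\Gamma)\le C_{K,\gamma}\,\mathbb P_a(\tau\in\Gamma)^{1-\gamma}.$$

*Proof.* On $\Gamma$ we have $|s(x)^2-s(a)^2|\le Ks(a)^2\theta^{-2}$. Hence $s(x)\ge s(a)/2$ and $|s(a)/s(x)-1|\le2K\theta^{-2}$. The $\mathbb P_a$-mean of $Q(x)$ is $\theta$ times the correlation of $B(x)$ and $B(a)$, so it is largest at $x=a$. Therefore
$$\theta(Q(x)-Q(a))\le\frac{2\theta}{s(a)}|B^0(x)-B^0(a)|+\frac{2K}{\theta}\frac{|B^0(a)|}{s(a)}.$$
Lemma A.1 gives the first inequality. The second follows from (6) and Hölder's inequality. ∎

For $p\in(0,1)$ put $\lambda=\sqrt{p/(1-p)}$. With independent two-sided Brownian motions $w_1,\dots,w_d$, let
$$Y_i(t)=w_i(t)-\lambda t^+-\lambda^{-1}t^-,\qquad R_i(t)=(\lambda+\lambda^{-1})Y_i(t)+\tfrac12(\lambda^2-\lambda^{-2})t.$$
Write $a[i,x]$ for the point $a$ with its $i$-th coordinate replaced by $x_i$, and put
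$$t_i(x)=\theta^2\big(F(a[i,x])-F(a)\big),\qquad t(x)=(t_1(x),\dots,t_d(x)).$$
Each $t_i$ is a continuous nondecreasing function of $x_i$.

**Lemma A.3.** *Fix $K$. Let $(F,\theta,a,\Gamma)$ run through a sequence in which $\theta\to\infty$, $a$ is regular, $F(a)\to p\in(0,1)$, and $\Gamma\subset[0,1]^d$ is a compact rectangle with $a\in\Gamma\subset\{\|x-a\|\le K\theta^{-2}\}$. Suppose that the intervals $t_i(\Gamma)$ converge to intervals $I_i$, and let $\hat t_i$ maximize $Y_i$ on $I_i$. Then, under $\mathbb P_a$,*
$$\Big(t(\tau_\Gamma),\ \theta(Q(\tau_\Gamma)-Q(a))\Big)\longrightarrow\Big((\hat t_i)_{i\le d},\ \sum_iR_i(\hat t_i)\Big)\quad\text{in distribution.}$$

*Proof.* For large $\theta$ and $x\in\Gamma$ we have, outside $G_a$,
$$1_{A_x}-1_{A_a}=\sum_i(1_{A_{a[i,x]}}-1_{A_a}).$$
Outside $G_a$, the summands are supported in disjoint sets that do not depend on $x$. Moreover $\theta^2\mu(G_a)\to0$.

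Integrate the $i$-th summand against the white noise that equals $\xi^0$ off $G_a$ and an $i$-th independent copy of $\xi^0$ on $G_a$. After multiplication by $\theta$, this produces independent Brownian motions $w_i(t_i(x))$. By Lemma A.1, all contributions from $G_a$ are $o_P(1)$, uniformly on $\Gamma$. The same is true of $\theta(F(x)-F(a))\xi^0([0,1]^d)$. Furthermore,
$$\theta^2\mu(A_x\setminus A_a)=\sum_it_i(x)^++o(1),\qquad\theta^2\mu(A_a\setminus A_x)=\sum_it_i(x)^-+o(1).$$
By (3) and (6) we obtain, uniformly on $\Gamma$,
$$\theta(B(x)-B(a))=\sum_iY_i(t_i(x))+o_P(1).$$

Next,
$$\theta(Q(x)-Q(a))=\frac{\theta(B(x)-B(a))}{s(x)}+\theta Q(a)\Big(\frac{s(a)}{s(x)}-1\Big).$$
Here $Q(a)=\theta+O_P(1)$ and $1/s(x)\to\lambda+\lambda^{-1}$. Taylor's formula gives
$$\theta^2\Big(\frac{s(a)}{s(x)}-1\Big)=\frac{2p-1}{2p(1-p)}\sum_it_i(x)+o(1),$$
and the coefficient equals $\frac12(\lambda^2-\lambda^{-2})$. So $\theta(Q(x)-Q(a))=\sum_iR_i(t_i(x))+o_P(1)$, uniformly on $\Gamma$. The assertion follows, because the continuous process $\sum_iY_i(t_i)$ almost surely has a unique maximizing point on $\prod_iI_i$. ∎

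**Lemma A.4.** *Let $I\ni0$ be a compact interval and let $\hat t$ maximize $Y_1$ on $I$. For every interval $J\subset I$,*
$$\mathbb E[e^{R_1(\hat t)};\hat t\in J]\ge2|J|,\qquad\mathbb Ee^{R_1(\hat t)}\le2|I|+2(\lambda+\lambda^{-1})\sqrt{|I|}+1.$$

*Proof.* We may assume $|I|>0$. Let $r_1,r_2$ be the distances from $t$ to the left and right ends of $I$. For Brownian motion without drift on $I$, consider the maximizing point $t$, the rise $y_1$ from the left end to the maximum, and the fall $y_2$ from the maximum to the right end. Their joint density is
$$2\prod_{k=1}^2\frac{y_k}{\sqrt{2\pi r_k^3}}e^{-y_k^2/(2r_k)},\qquad y_1,y_2>0$$
(Karatzas and Shreve, 1991, Proposition 2.8.15).

The drift of $Y_1$ changes from $\lambda^{-1}$ to $-\lambda$ at $0$, and $e^{R_1(t)}$ is the likelihood ratio for moving this change from $0$ to $t$. So the product of $e^{R_1(t)}$ and the Cameron–Martin density of $Y_1$ is
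$$\exp\big(\lambda^{-1}y_1-\tfrac12\lambda^{-2}r_1+\lambda y_2-\tfrac12\lambda^2r_2\big).$$
Integrating out $y_1$ and $y_2$ yields
$$\mathbb E[e^{R_1(\hat t)};\hat t\in dt]=\psi_{1/\lambda}(r_1)\psi_\lambda(r_2)\,dt,\qquad\psi_\lambda(r)=\sqrt2\,\mathbb E(\lambda+\zeta/\sqrt r)^+.$$
Both claims follow from $\sqrt2\lambda\le\psi_\lambda(r)\le\sqrt2\lambda+(\pi r)^{-1/2}$. ∎

It remains to treat locations at which $F$ is near $0$ or $1$. Put $u_0=1/(2d+2)$. For $0<u\le u_0$, let $N(u)$ be the least size of a set of points $b$ with $F(b)\le(d+1)u$ such that every $x$ with $F(x)\le u$ lies below one of them. The next lemma says that if $N(u)$ is large, a small global maximum is very unlikely. Its last step compares several scales, in the spirit of Li and Shao (2004).

**Lemma A.5.** *For $0<u\le u_0$ and $\gamma>0$,*
$$N(u)\le Cu^{-d},\qquad N(u)\,\mathbb P(M^+\le\sqrt u)^\gamma\le C_\gamma u^{\gamma/2}.$$

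*Proof.* Cut each side of a box $A_b$ into at most $F(b)/u+1$ intervals whose slabs in $A_b$ have mass at most $u$. Rounding $x\le b$ up to this grid adds mass at most $du$. This proves the first claim, and also
$$N(u)\le C(u'/u)^dN(u')\qquad(u\le u'\le u_0).\tag{11}$$

Next we construct at least $cN(u)$ points $b$ such that
$$u\le F(b)\le(d+1)u,\qquad\mu(A_b\setminus A_{b'})\ge u/2\quad(b\ne b').\tag{12}$$
Given $x$ with $F(x)\le u$, raise its coordinates one after another, each until mass $u$ has been added or the coordinate has reached $1$. The resulting point $b(x)$ satisfies the first condition in (12). Sort these points into at most $C$ classes, according to $\{i:b_i=1\}$ and $\lfloor2F(b)/u\rfloor$.

If $b'$ is in the class of $b(x)$ and $\mu(A_{b(x)}\setminus A_{b'})<u$, then $x\le b'$. For suppose $b'_i<x_i$. Then $b_i(x)<1$, so mass $u$ was added when the $i$-th coordinate was raised, and all of that mass lies outside $A_{b'}$.

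In each class choose $b^1,b^2,\dots$ with $\mu(A_{b^l}\setminus A_{b^k})\ge u$ for $k<l$, for as long as this is possible. The procedure stops by compactness. By the preceding paragraph, every $x$ with $F(x)\le u$ then lies below a chosen point. So some class contains at least $cN(u)$ chosen points. Their masses differ by less than $u/2$, which gives (12).

The correlation of $B(b)$ and $B(b')$ is at most $\mu(A_b\cap A_{b'})/\sqrt{F(b)F(b')}$. Under (12) this is at most $\varrho:=1-1/(2d+2)$.

Fix an integer $J$. Write $N=N(u)$, and put $R=N^{1/(2dJ)}$ and $u_j=R^ju$ for $1\le j\le J$. Suppose that $N$ exceeds a sufficiently large constant $C_J$. Then $u_J\le u_0$, because $u\le CN^{-1/d}$. By (11), $N(u_j)\ge c\sqrt N$.

Applying (12) at each scale $u_j$ gives $J$ groups of $n'=\lceil c\sqrt N\rceil$ standard normal variables $Q(b)$. Their correlations are at most $\varrho$ within groups, and at most $\varrho_0=\sqrt{(d+1)/R}<\varrho$ between groups. On $\{M^+\le\sqrt u\}$ all of them are at most $2$. Compare them, by Slepian's inequality, with
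$$\sqrt{\varrho_0}\,\zeta+\sqrt{\varrho-\varrho_0}\,\zeta_j+\sqrt{1-\varrho}\,\zeta_{jk},$$
where the $\zeta$'s are independent and standard normal. This gives
$$\mathbb P(M^+\le\sqrt u)\le\mathbb P(\sqrt{\varrho_0}\,\zeta<-1)+\Big[\mathbb P\big(\max_{k\le n'}\zeta_{1k}\le\sqrt{\log n'}\big)+\mathbb P\big(|\zeta_1|\ge\sqrt{(1-\varrho)\log n'}-3\big)\Big]^J.$$
The first term decays faster than any power of $N$. The bracket is at most $CN^{-c}$, with $c$ independent of $J$. Hence $\mathbb P(M^+\le\sqrt u)\le C_JN^{-cJ}$, and this bound is trivial for the bounded values of $N$ excluded above. Choose $J\ge2/(c\gamma)$ and take the geometric mean of this bound and (2). ∎

**Lemma A.6.** *There is $\theta_0=\theta_0(d)$ such that, for all $F$, $\theta\ge\theta_0$ and $0<\varepsilon\le1/4$,*
$$\Lambda\big(F(\tau)\notin[\varepsilon,1-\varepsilon]\big)\le C\varepsilon^c\theta^{2d}.$$

*Proof.* By summation over $\delta=\varepsilon2^{-k}$, it suffices to prove the bound $C\delta^c\theta^{2d}$ for the two events on which $F(\tau)$, respectively $1-F(\tau)$, lies in $(\delta/2,\delta]$. Put
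$$\eta=\delta\theta^{-2},\qquad m=\theta\sqrt\delta,\qquad\bar m=1\vee m,\qquad L=\log(1/\delta).$$
We call an event *negligible* if its $\mathbb P_a$-probability is at most $Ce^{-cL^2}$.

A Brownian motion stays below the line $y+\lambda t$ on $[0,T]$, where $y,\lambda\ge0$, with probability
$$\Phi\Big(\frac{\lambda T+y}{\sqrt T}\Big)-e^{-2\lambda y}\,\Phi\Big(\frac{\lambda T-y}{\sqrt T}\Big)\le2y(\lambda+T^{-1/2}).\tag{13}$$
Here $\Phi$ is the standard normal distribution function.

We shall divide the possible locations into cells $\Gamma$, each with a base point $a\in\Gamma$, such that the sets $A_x\triangle A_a$, $x\in\Gamma$, lie in a common set of mass $C\eta$. Lemma A.2 applies to such cells. By (6) and Lemma A.1, outside a negligible event, $\tau\in\Gamma$ implies
$$B(y)-B(a)\le L\sqrt\eta\ \text{ for all }y,\qquad|\xi^0([0,1]^d)|\le L.\tag{14}$$

*Step 1: $F(\tau)$ near $1$.* The locations in question lie in $[1-\delta,1]^d$. Cubes of side $\eta$ divide them into at most $C\theta^{2d}$ cells. Lowering the first coordinate of $a$ to $0$ removes mass at least $1/2$. Along this ray, (14) forces a Brownian motion to stay below $L\sqrt\eta+(L+2m)t$. By (13),
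$$\mathbb P_a(\tau\in\Gamma)\le CL\sqrt\eta\,(L+m)+Ce^{-cL^2}\le CL^2\sqrt\delta.$$
Lemma A.2 with $\gamma=1/2$ gives the required bound.

*Step 2: cells for $F(\tau)$ near $0$.* Fix a point $b$ with $v:=F(b)\ge2\delta$, and consider the points $x\le b$ with $\delta/2<F(x)\le\delta$. Raise the coordinates of $x$ to those of $b$ one at a time, always choosing a coordinate that adds the least mass. There are $d!$ possible orders. By relabelling, it suffices to treat the points for which the order is $1,\dots,d$.

Let $x^{(k)}$ be $x$ with its first $k$ coordinates raised, and put $r_k(x)=F(x^{(k)})-F(x^{(k-1)})$. By the choice of order,
$$\text{raising any one coordinate }i\ge k\text{ of }x^{(k-1)}\text{ to }b_i\text{ adds mass at least }r_k(x).\tag{15}$$
For $j\in\mathbb N_0^d$, let the cell $\Gamma_j$ consist of those points with $\lfloor r_k(x)/\eta\rfloor=j_k$ for all $k$.

We check that a nonempty cell has the required size. Let $\underline x$ and $\overline x$ be its coordinatewise infimum and supremum. Put $\Delta_k=F(\overline x^{(k)})-F(\underline x^{(k)})$, so that $\Delta_d=0$, and let
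$$\psi(t)=\mu(A_{\underline x^{(k)}}\cap\{y:y_k>t\}).$$
On the cell, $0\le r_k(x)-\psi(x_k)\le\Delta_k$. Since $\psi$ is continuous, $\psi(\underline x_k)-\psi(\overline x_k)\le\eta+\Delta_k$. Therefore
$$\Delta_{k-1}\le\Delta_k+\psi(\underline x_k)-\psi(\overline x_k)\le2\Delta_k+\eta.$$
So $A_{\overline x}\setminus A_{\underline x}$ has mass $\Delta_0\le2^d\eta$.

*Step 3: the probability of a cell.* We claim that, for $a\in\Gamma_j$,
$$\mathbb P_a(\tau\in\Gamma_j)\le CL^C\pi_j,\qquad\pi_j:=\prod_{k=1}^d\big((j_k\vee1)^{-1/2}+\bar m\sqrt\eta\big).\tag{16}$$
Since $\pi_j\ge\delta^d$, negligible events may be ignored. By (3) and (6), (14) implies
$$\xi^0(A_y\setminus A_a)\le L\sqrt\eta+3L\bar m\,\mu(A_y\setminus A_a)\qquad\text{for all }y\ge a.\tag{17}$$
Put $\rho_0=\eta$ and
$$\rho_k=\min\big\{\bar m^{-2},\ \max(\eta,r_1(a),\dots,r_k(a))\big\}.$$
This sequence is nondecreasing, because $\eta\le\bar m^{-2}$.

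Consider each $k$ with $\rho_k>\rho_{k-1}$. For such $k$ we have $r_k(a)\ge\rho_k$, and $r_l(a)\le\rho_{k-1}$ for $l<k$. By (15), each coordinate $i\ge k$ of $a^{(k-1)}$ can be raised until a slab $E_{ki}$ of mass $\rho_k$ has been added. These $d-k+1$ slabs are disjoint.

Let $H_k$ be the union of $A_{a^{(k-1)}}\setminus A_a$ and all slabs of earlier stages. Then $\mu(H_k)\le C\rho_{k-1}$. So, outside a negligible event,
$$\sup_y|\xi^0(A_y\cap H_k)|\le L\sqrt{\rho_{k-1}}.$$
As $y$ moves along the ray that generates $E_{ki}$, the set $A_y\setminus A_a$ is the disjoint union of $A_y\cap H_k$ and $A_y\cap(E_{ki}\setminus H_k)$. The noise of the second set, as a function of its mass $t$, is a Brownian motion. By (17) and $\bar m\rho_{k-1}\le\sqrt{\rho_{k-1}}$, it stays below
$$CL\sqrt{\rho_{k-1}}+3L\bar mt\qquad\text{for }0\le t\le\rho_k-C\rho_{k-1}.$$
By (13) and $\bar m\le\rho_k^{-1/2}$, this has probability at most $CL^2\sqrt{\rho_{k-1}/\rho_k}$. If $\rho_k$ is less than a constant multiple of $\rho_{k-1}$, this bound holds trivially.

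The sets $E_{ki}\setminus H_k$ are pairwise disjoint, so all these Brownian motions are independent. Multiplying the bounds gives
$$CL^C\prod_{k=1}^d(\rho_{k-1}/\rho_k)^{(d-k+1)/2}=CL^C\prod_{k=1}^d(\eta/\rho_k)^{1/2}\le CL^C\pi_j.$$
This proves (16).

*Step 4: summation.* In a nonempty cell, $\sum_kr_k\in[v-\delta,v]$. Thus all $j_k\le v/\eta$, and some $j_k\vee1$ is at least $v/(4d\eta)$. Given the other indices, this one has at most $C\delta/\eta$ possible values. Summing over nonempty cells, we get
$$\sum_j\pi_j\le C\,\frac\delta v\Big(\frac{\sqrt v+\bar mv}{\sqrt\eta}\Big)^d.\tag{18}$$
Put $u=9L^2m^2$ and $\gamma=1/(4d)$, and note that $m/\sqrt\eta=\theta^2$.

Suppose first that $u>u_0$. Take $b=(1,\dots,1)$. Then $v=1$ and $\bar m\le CLm$, so (18) is at most $CL^d\delta\theta^{2d}$. By Lemma A.2, (16) and $\pi_j\ge\delta^d$,
$$\sum_j\Lambda(\tau\in\Gamma_j)\le CL^C\delta^{-d\gamma}\sum_j\pi_j\le CL^C\delta^{3/4}\theta^{2d}.$$

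Suppose now that $u\le u_0$. Since $\delta\le u$, every location in question lies below one of $N(u)$ points $b$. We raise these points so that $v=(d+1)u$. Now $\bar m=1$. For each $b$, the bound (18) is at most $CL^d\theta^{2d-2}$, and
$$\pi_j\ge(\eta/v)^{d/2}\ge c(L\theta^2)^{-d}.$$

In this case we use a second bound for the probability of a cell. The shift in (6) has absolute value at most $m$, and $\sup_{\Gamma_j}B^0\le L\sqrt\delta$ outside a negligible event. Outside that event, $\tau\in\Gamma_j$ forces $\max B^0\le L\sqrt\delta+2m\le\sqrt u$. Hence
$$\mathbb P_a(\tau\in\Gamma_j)\le q:=\mathbb P(M^+\le\sqrt u)+Ce^{-cL^2}.$$
Together with (16) and Lemma A.2, this gives
$$\Lambda(\tau\in\Gamma_j)\le CL^C\pi_j^{1-2\gamma}q^\gamma\le CL^C\theta\,\pi_j\,q^\gamma.$$
By Lemma A.5 and $u\ge\delta$, we have $N(u)q^\gamma\le Cu^{\gamma/2}$. The sum over all $j$ and all $b$ is therefore at most
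$$CL^C\theta^{2d-1}u^{\gamma/2}\le CL^C\delta^{\gamma/2}\theta^{2d}.$$
In both cases the powers of $L$ are absorbed by a smaller power of $\delta$. ∎
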